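# A Strict Hierarchy of Gradient Steps and Query Rounds in Distribution-Free Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based learners access their data in a sequence of steps, each of which averages many statistics in parallel. It is natural to hope that a larger batch, a larger model, or a meta-learned initialization can replace some of these steps. In the statistical query model, this asks whether adaptivity stops helping after some number of rounds. Earlier superpolynomial separations for learning concern a single round. We show that the hierarchy is strict at every level, even for distribution-free PAC learning. For every $\nu$, we construct a concept class on $\{0,1\}^n$ that is learnable under every distribution in $\nu+1$ rounds and polynomial time, while $\nu$ rounds need complexity $2^{\Omega(n)}$ to do noticeably better than guessing. The exponent is optimal up to a constant factor. The same class separates $\nu$ from $\nu+1$ steps of large-batch, finite-precision gradient descent on arbitrary models, and $\nu$ from $\nu+1$ rounds of locally private learning. For weak learning on a fixed family of tasks, we prove a separation in which the successful learner is ordinary logistic regression.

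## 1. Introduction

Fine-tuning adapts a shared initial model to a new task through a few gradient steps. In model-agnostic meta learning (Finn et al., 2017), the initial model is itself trained so that these steps work well. A task is a distribution $P$ over examples $(x,y)$ with $y\in\{\pm1\}$. Starting from $\mathbf w_0\in\mathbb R^p$, the learner computes

$$\mathbf w_j=\mathbf w_{j-1}-\alpha\,\mathbf g_j,\qquad \mathbf g_j\approx \mathbb E_{(x,y)\sim P}\left[\nabla l(\mathbf w_{j-1};x,y)\right],\qquad j=1,\dots,\nu, \tag{1}$$

where $l$ is the loss of the model and $\alpha$ is the stepsize. The work within one step is parallel, whereas the steps are sequential. We ask whether every step adds learning power when the model, the initialization, and the batch size can be chosen freely.

Each coordinate of $\mathbf g_j$ is a statistical query (SQ) in the sense of Kearns (1998), so one step is one round of queries. The underlying question is therefore whether the inclusions

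$$\mathrm{SQ}[1]\subseteq \mathrm{SQ}[2]\subseteq \mathrm{SQ}[3]\subseteq\cdots \tag{2}$$

are strict. Here $\mathrm{SQ}[\nu]$ consists of the concept classes that are learnable under every distribution with $\nu$ rounds, polynomially many queries, and inverse-polynomial tolerance.

Several lines of work bear on this question. Finn and Levine (2018) proved that one exact gradient step is universal if the size and sensitivity of the network are unrestricted. Abbe et al. (2021) showed that large-batch, finite-precision gradient descent is equivalent to SQ learning, up to polynomial changes in the number of steps. Dandi et al. (2023) compared one and several steps for a particular two-layer architecture. For rounds, Kasiviswanathan et al. (2011) separated one from two under the uniform distribution, using masked parities. Daniely and Feldman (2019) gave a distribution-free separation between one round and polynomially many. They observed that their argument does not exclude two rounds, and asked for multi-round lower bounds and for the tradeoff between rounds and learning complexity. Dagan and Feldman (2020) extended the one-round bound to large-margin classifiers and again left multiple rounds open.

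Round hierarchies are known for other problems, including property testing (Canonne and Gur, 2018). The closest to ours is due to Joseph et al. (2020), who separated $\nu$ from $\nu+1$ rounds of locally private pointer chasing. Their gap is between logarithmic and roughly linear in the length of one user's record, so both sides are polynomial in the input size.

This paper proves that every inclusion in (2) is strict, with a gap that is exponential in the length of an example. The main difficulty is that the learner must succeed under every distribution. A masked parity is learnable because some inputs disclose its key, and a distribution can avoid those inputs. In our class, avoiding them is informative as well: one round yields either a short list of keys or a short list of inputs. We chain such gates so that each hides the next one for exactly one round. We then transfer the separation to gradient steps and to local privacy without losing a round, and give a second construction for logistic regression.

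## 2. Learning under a Limited Number of Rounds

We write $P\phi:=\mathbb E_{P}[\phi(x,y)]$ and $\mathrm{err}_P(h):=\Pr_P[h(x)\ne y]$. A task is *realizable* by a class $\mathcal F$ if $y=f(x)$ almost surely for some $f\in\mathcal F$. The distribution of $x$ is arbitrary.

### 2.1 Three Types of Learners

An *SQ learner* with tolerance $\tau$ submits functions $\phi$ with values in $[-1,1]$. For each, an oracle returns a number within $\tau$ of $P\phi$. The queries of a round may depend only on the learner's coins and on answers from earlier rounds.

A *gradient learner* runs (1) in the finite-precision model of Abbe et al. (2021). In each step it draws $B$ fresh examples, clips the entries of their gradients to $[-1,1]$, and averages them. An *admissible rounding* $\mathbf g_j$ is any point of $\rho\mathbb Z^p$ within $3\rho/4$ of this average in every coordinate. The hypothesis is a function of the final iterate.

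A *locally private learner* contacts fresh users in each round. Each user holds one example and sends one message through an $\epsilon_0$-differentially private randomizer, which is chosen on the basis of earlier rounds.

**Remark 1.** Our lower bounds use a fixed prior over tasks that is known to the learner. The architecture, loss, stepsize, and initialization may depend on this prior and on any number of other tasks drawn from it. Hence the bounds allow unlimited meta-training.

### 2.2 The Concept Class

Fix $n$, $\nu$, and a target advantage $\eta\in(0,1/2]$. Let $M=2^m$ be the least power of two with $M\ge 8n\nu/\eta^2$. Let $D:=2n+4$, and let $N$ be the least power of two with $N\ge 4MD^4$. We call the elements of $[N]$ *cells*.

A *fingerprint map* assigns a list of $D$ cells to each nonempty binary string of length at most $2n+1$. We fix one such map in Lemma 1. For an input $x\in\{0,1\}^n$, let $V(x)$ be the set of cells assigned to prefixes of the string $0x$. For a *key* $\theta=(\theta^1,\theta^2)\in\{0,1\}^{n}\times\{0,1\}^n$, let $U(\theta)$ be the set of cells assigned to prefixes of $1\theta$. We say that

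- $\theta$ *collides* with $x$ if $U(\theta)\cap V(x)\ne\emptyset$;
- $\theta$ *traps* $x$ if $\theta^1x+\theta^2$, computed in $\mathrm{GF}(2^n)$, begins with $m$ zeros.

For $j<\nu$, the firing set $F_j(\theta)$ consists of the inputs that $\theta$ collides with or traps. The last firing set $F_\nu(\theta)$ consists only of the inputs that $\theta$ collides with. Let $\chi_\theta(x):=(-1)^{\sum_k\theta^1_kx_k}$, and let $\iota(x)\in[M]$ be the index given by the first $m$ bits of $x$.

A concept in $\mathcal F$ is specified by keys $\theta_1,\dots,\theta_\nu$ and a table $t\in\{\pm1\}^M$:

$$f(x):=\begin{cases}(-1)^j & \text{if } j \text{ is the least index with } x\in F_j(\theta_j),\\ t_{\iota(x)}\,\chi_{\theta_\nu}(x)&\text{if there is no such index.}\end{cases} \tag{3}$$

The second case is a masked parity, as in Kasiviswanathan et al. (2011).

### 2.3 The Learning Algorithm

Algorithm 1 removes one gate per round, in the manner of the decision list learner of Rivest (1987). All its queries are indicators of events. An event is *seen* if its answer exceeds $\tau$. Thus a null event is never seen, and an unseen event has probability at most $2\tau$.

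The algorithm maintains a region $X$ on which the hypothesis $h$ is not yet defined, and a list $K$ of candidate keys. Both $X$ and $h$ are stored implicitly through lists of keys and inputs.

> **Algorithm 1: Learning $\mathcal F$ in $\nu+1$ Rounds**
>
> **Input:** The fingerprint map and an SQ oracle. **Output:** A hypothesis $h$.
>
> Set $X\leftarrow\{0,1\}^n$ and $K\leftarrow\{\bot\}$, where $F_0(\bot):=\emptyset$.
>
> **For** $j=1,\dots,\nu$:
>
> 1. In one round, query for all $\theta\in K$ and $c\in[N]$ the events
> $$\mathcal A_\theta=\{x\in X\cap F_{j-1}(\theta),\ y\ne(-1)^{j-1}\},\qquad \mathcal B_{\theta,c}=\{x\in X\setminus F_{j-1}(\theta),\ c\in V(x),\ y\ne(-1)^j\}.$$
> 2. Delete from $K$ each $\theta$ for which $\mathcal A_\theta$ is seen.
> 3. Set $h=(-1)^{j-1}$ on $X\cap\bigcup_{\theta\in K}F_{j-1}(\theta)$, and remove this set from $X$.
> 4. Set $W\leftarrow\{c:\mathcal B_{\theta,c}\text{ is seen for all }\theta\in K\}$.
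> 5. If $|W|\le N/2$, use one more round to query $\{x=z,\ y\ne(-1)^j\}$ for each input $z$ with $V(z)\subseteq W$. On $X$, set $h=-(-1)^j$ at the seen inputs and $h=(-1)^j$ elsewhere. **Return** $h$.
> 6. Otherwise set $K\leftarrow\{\theta:U(\theta)\cap W=\emptyset\}$.
>
> **Last round.** For all $\theta\in K$, $i\in[M]$, and $\sigma\in\{\pm1\}$, query
> $$\mathcal A_\theta=\{x\in X\cap F_\nu(\theta),\ y\ne(-1)^\nu\},\qquad \mathcal C_{\theta,i,\sigma}=\{x\in X\setminus F_\nu(\theta),\ \iota(x)=i,\ y\ne\sigma\chi_\theta(x)\}.$$
> Choose $\theta\in K$ and $t'\in\{\pm1\}^M$ such that $\mathcal A_\theta$ and all $\mathcal C_{\theta,i,t'_i}$ are unseen. On $X$, set $h=(-1)^\nu$ inside $F_\nu(\theta)$ and $h(x)=t'_{\iota(x)}\chi_\theta(x)$ outside it. **Return** $h$.

Each round tests the candidates for one gate while collecting information about the next. The intersection in line 4 merges the information from all surviving candidates, which prevents the list from growing with $j$.

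## 3. Hierarchy Analysis

In this section, we show that Algorithm 1 is correct and that none of its rounds can be saved. The lower bound rests on priors that disclose one component per round.

**Definition 1.** Let a random task $P$ be determined by independent components $\theta_1,\dots,\theta_{\nu+1}$. Its prior is *$(\nu,\beta)$-layered* if there are distributions $P^{(1)},\dots,P^{(\nu)}$, with $P^{(j)}$ determined by $\theta_1,\dots,\theta_j$, such that

$$\mathbb E\left[\,|P\phi-P^{(j)}\phi|\ \middle|\ \theta_1,\dots,\theta_{j-1}\right]\le\beta$$

for every $j\le\nu$, every value of the conditioning variables, and every fixed $\phi$ with values in $[-1,1]$. A hypothesis is *blind* if it is determined by $\theta_1,\dots,\theta_\nu$ and by randomness independent of the components.

### 3.1 Assumptions

The first assumption keeps the number of rounds below a small exponential.

**Assumption 1.** The input length $n$ exceeds a sufficiently large absolute constant, $\nu\ge1$, and $\nu/\eta^2\le 2^{n/16}$.

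The second defines the large-batch regime, for a failure probability $\delta$.

**Assumption 2.** A gradient learner with $p$ parameters and $R$ steps uses batches of size $B\ge128\rho^{-2}\ln(2pR/\delta)$.

By Hoeffding's inequality, all $pR$ batch averages are then within $\rho/8$ of their expectations with probability at least $1-\delta$. There is no upper limit on $B$. Some restriction on precision is needed, because a sufficiently precise gradient can encode the whole batch, and the model can then run any learner internally (Finn and Levine, 2018; Abbe et al., 2021).

### 3.2 Supporting Lemmas

We first choose the fingerprint map. Let $G_\theta(x)$ equal $0$ if $\theta$ collides with $x$, and $\chi_\theta(x)$ otherwise.

**Lemma 1.** There is a fingerprint map, described by $\mathrm{poly}(N)$ bits and computable from them in $\mathrm{poly}(N)$ time, with the following properties. Here $x$ and $\theta$ are uniform.

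1. If $|W|\le N/2$, fewer than $N$ inputs satisfy $V(x)\subseteq W$, and fewer than $N$ keys satisfy $U(\theta)\subseteq W$. Both lists can be found in $\mathrm{poly}(N)$ time.
2. The probability that $\theta$ collides with $x$ is at most $1/M$.
3. Every $\psi:\{0,1\}^n\to[-1,1]$ satisfies $\mathbb E_\theta\big[(\mathbb E_x[\psi(x)G_\theta(x)])^2\big]\le2\sqrt{n+1}\,2^{-n/2}$.

*Proof:* See Appendix A. ∎

The first property keeps the lists in Algorithm 1 short, whichever branch is taken. This gives the following guarantee.

**Lemma 2.** Algorithm 1 uses at most $\nu+1$ rounds, at most $N(N+1)$ queries per round, and $\mathrm{poly}(N)$ time. Its queries and hypothesis can be evaluated in $\mathrm{poly}(N)$ time. Suppose that $P$ is realizable by $\mathcal F$, that no null event is seen, and that every unseen event has probability at most $\rho$. Then $\mathrm{err}_P(h)\le(\nu+1)N\rho$.

*Proof:* See Appendix B. ∎

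The other two properties yield the hard prior, whose last component is the table $t$.

**Lemma 3.** Under Assumption 1, there is a $(\nu,2^{-n/6})$-layered prior on tasks realizable by $\mathcal F$. Under this prior, any blind hypothesis has error below $1/2-\eta$ with probability at most $2^{-n/6}$.

*Proof:* See Appendix C. ∎

Finally, we show that $\nu$ rounds on a layered prior produce an almost blind hypothesis.

**Lemma 4.** Consider a $(\nu,\beta)$-layered prior on a finite domain, and a learner with $\nu$ rounds or steps and output $h$. There is a blind hypothesis $\tilde h$, coupled with $h$, for which the following hold.

1. For an SQ learner with $Q$ queries, some valid oracle gives $\Pr[h\ne\tilde h]\le Q\beta/\tau$.
2. For a gradient learner under Assumption 2, some admissible rounding gives $\Pr[h\ne\tilde h]\le\delta+8p\nu\beta/\rho$.
3. For a locally private learner with $n_u$ users, $\Pr[h\ne\tilde h]\le n_ue^{\epsilon_0}\beta$.
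4. Suppose that (1) uses exact population gradients. Let the entries of $\nabla l$ be bounded by $\Lambda$, and let both $\nabla l$ and the prediction $h_{\mathbf w}(x)\in[-1,1]$ be $\Lambda$-Lipschitz in $\mathbf w$. Then $\mathbb E\max_x|h(x)-\tilde h(x)|\le p\Lambda(1+\alpha\Lambda)^\nu\beta$.

*Proof:* See Appendix D. ∎

### 3.3 Hierarchy Results

In the lower bounds below, probabilities include the draw of the task from the prior of Lemma 3.

**Theorem 1.** Suppose that Assumption 1 holds.

1. For every $\epsilon>0$ and every task realizable by $\mathcal F$, Algorithm 1 attains error at most $\epsilon$ in $\nu+1$ rounds. It uses $\mathrm{poly}(n,\nu,1/\eta)$ queries and time, with tolerance $\epsilon/\mathrm{poly}(n,\nu,1/\eta)$.
2. For every $\nu$-round SQ learner with $Q$ queries of tolerance $\tau$, there is a valid oracle such that
$$\Pr\left[\mathrm{err}_P(h)<\tfrac12-\eta\right]\le(1+Q/\tau)\,2^{-n/6}.$$

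In particular, $\mathrm{SQ}[\nu]\subsetneq\mathrm{SQ}[\nu+1]$ for every $\nu\ge1$.

*Proof:* The first part is Lemma 2 with $2\tau=\rho=\epsilon/((\nu+1)N)$. The second combines Lemma 3 with part 1 of Lemma 4. ∎

**Remark 2.** Every class on $\{0,1\}^n$ is learnable in one round with $2^n$ queries of tolerance $\epsilon2^{-n-1}$, by querying each event $\{x=z,\ y=1\}$. For constant $\epsilon<1/2-\eta$, the $\nu$-round complexity of $\mathcal F$ is therefore $2^{\Theta(n)}$. It drops to a polynomial with one more round, even when $\nu$ is polynomial in $n$.

The same class separates consecutive numbers of gradient steps and of private rounds.

**Theorem 2.** Suppose that Assumption 1 holds, and let $\epsilon,\delta\in(0,1/2)$.

1. There is a differentiable model of size $\mathrm{poly}(n,\nu,1/\eta)$, with the square loss on one-hot labels and precision $\rho=\epsilon/((\nu+1)N)$, that attains error at most $\epsilon$ in $\nu+1$ steps with probability at least $1-\delta$. This holds for every realizable task, every admissible rounding, and every batch size allowed by Assumption 2.
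2. For every gradient learner with $\nu$ steps that satisfies Assumption 2, some admissible rounding gives
$$\Pr\left[\mathrm{err}_P(h)<\tfrac12-\eta\right]\le\delta+(1+8p\nu/\rho)\,2^{-n/6}.$$
3. For $\epsilon_0\le1$, a locally private learner with $\nu+1$ rounds and $\mathrm{poly}(n,\nu,1/\eta,1/\epsilon,1/\epsilon_0,\log(1/\delta))$ users attains error at most $\epsilon$ on every realizable task with probability at least $1-\delta$. With $\nu$ rounds and $n_u$ users, error below $1/2-\eta$ has probability at most $(1+n_ue^{\epsilon_0})2^{-n/6}$.

*Proof:* See Appendix E. ∎

Thus, saving a single step requires exponentially many parameters or exponentially fine precision, however large the batch is.

## 4. Convex Linear Models

The model in Theorem 2 is built to execute Algorithm 1, so one may suspect that the separation depends on an unusual architecture. In this section, we show that it already occurs for the logistic loss $l(\mathbf w;x,y)=\ln(1+e^{-y\langle\mathbf w,x\rangle})$. The result also covers exact population gradients, for which no rounding is involved.

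### 4.1 The Task Family

Let $n\ge13$ be odd and $\beta:=2^{(1-n)/2}$. For odd integers $S$ with $|S|\le n$, define

$$\kappa(S):=\sqrt2\sin(\pi S/4)\in\{\pm1\},\qquad \lambda(S):=\tfrac12\left(\kappa(S)-\beta S\right)\in[-1,1].$$

As a function of a sum of signs, $\kappa$ is a form of the complete quadratic function (Bruck, 1990). It has exponentially small Fourier coefficients but correlates with majority.

An input has $\nu+2$ blocks of $n$ coordinates, numbered $0,\dots,\nu+1$. Let $\mathbf u_0$ be the all-ones vector. A task is given by independent uniform keys $\mathbf u_1,\dots,\mathbf u_{\nu+1}\in\{\pm1\}^n$. To generate an example, draw $\mathbf s\in\{\pm1\}^n$ uniformly and choose one of two types with equal probability. Blocks that are not mentioned are zero.

- *Link example.* Draw $j\in\{0,\dots,\nu\}$ and $i\in[n]$ uniformly. Block $j$ is $\mathbf s$, and block $j+1$ is $-\kappa(\langle\mathbf u_j,\mathbf s\rangle)\,u_{j+1,i}\,\mathbf e_i$. The label is an independent uniform sign.
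- *Target example.* Block $\nu+1$ is $\mathbf s$, and the label has conditional mean $\lambda(\langle\mathbf u_{\nu+1},\mathbf s\rangle)$.

### 4.2 Separation Result

Set $a:=\ln(8\sqrt n)$ and $\mu:=1/(8n^{3/2}(\nu+1))$. The shared initialization equals $a\mathbf u_0$ in block $0$ and is zero elsewhere.

**Theorem 3.** Let $\nu\ge1$, and consider the above family.

1. On every task, $\nu+1$ steps of logistic regression with $\alpha=2a/\mu$ give a linear classifier with error at most $1/2-1/(16\sqrt n)$. This holds with exact population gradients. It also holds with probability at least $1-\delta$ under Assumption 2, for any $\rho\le\mu/(2n)$ and any admissible rounding.
2. The prior is $(\nu,\beta)$-layered, and every blind $\tilde h$ with values in $[-1,1]$ satisfies $\mathbb E\,|\mathbb E_P[y\tilde h(x)]|\le\beta$. Consequently, each $\nu$-round learner in parts 1–3 of Lemma 4 has expected error at least $1/2-\beta-\Pr[h\ne\tilde h]$. For any model as in part 4 and any initialization, $\nu$ exact steps give
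$$\mathbb E\,\big|\mathbb E_P[y\,h_{\mathbf w_\nu}(x)]\big|\le\big(1+p\Lambda(1+\alpha\Lambda)^\nu\big)\,2^{(1-n)/2}.$$

*Proof:* See Appendix F. ∎

When $p$, $\Lambda$, and $\alpha$ are polynomial and $\nu=o(n/\log n)$, the last bound is $2^{-\Omega(n)}$. No such model obtains a noticeable advantage in $\nu$ steps, while a linear model does so in $\nu+1$. Unlike Theorem 2, this result concerns weak learning on a fixed family, and it uses a polynomially large stepsize.

## 5. Conclusion

We showed that each additional round of statistical queries enlarges what can be learned efficiently under arbitrary distributions, with an exponential gap of optimal order. The same holds for large-batch gradient steps and for locally private protocols in which each user speaks once. A weak-learning separation is already realized by logistic regression. Our concept class is designed for the separation, and its fingerprint map is obtained by the probabilistic method. The round complexity of specific classes, such as halfspaces and decision lists, is a separate question that these results do not address.

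## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- J. Bruck. Harmonic analysis of polynomial threshold functions. *SIAM Journal on Discrete Mathematics*, 1990.
- C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 2018.
- G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 2005.
- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, and L. Stephan. How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270, 2023.
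- A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.
- C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- C. Finn and S. Levine. Meta-learning and universality: deep representations and gradient descent can approximate any learning algorithm. *ICLR*, 2018.
- V. Guruswami and P. Indyk. Expander-based constructions of efficiently decodable codes. *FOCS*, 2001.
- M. V. Jamali, H. Saber, and J. H. Bae. A generalized meta federated learning framework with theoretical convergence guarantees. arXiv:2504.21327, 2025.
- K. Ji, J. Yang, and Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. *JMLR*, 2022.
- M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
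- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
- R. Rivest. Learning decision lists. *Machine Learning*, 1987.

## Appendix A. Proof of Lemma 1

Choose the cells of all strings uniformly and $ND$-wise independently. This can be done by evaluating a random polynomial of degree less than $ND$ over a binary field with at least $\max\{N,D2^{2n+2}\}$ elements, and keeping $\log_2N$ bits of each value. We bound the probability that each property fails.

**Property 1.** This is a list recovery property (Guruswami and Indyk, 2001). There are fewer than $2^{2n+2}$ strings. For a fixed $W$ with $|W|\le N/2$, the probability that $N$ given strings have all their cells in $W$ is at most $2^{-DN}$. A union bound over $W$ and the strings gives

$$2^N\cdot2^{(2n+2)N}\cdot2^{-DN}=2^{-N}.$$

Outside this event, each such $W$ contains all the cells of fewer than $N$ strings. To find the two lists, explore the binary tree of strings and extend a prefix only if its cells lie in $W$, as in heavy hitter recovery (Cormode and Muthukrishnan, 2005). Fewer than $N$ nonempty prefixes are extended.

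**Property 2.** The strings $0x$ and $1\theta$ have no common nonempty prefix. The expected collision probability is therefore at most $(n+1)(2n+1)D^2/N\le1/(4M)$. By Markov's inequality, the property fails with probability at most $1/4$.

**Property 3.** Expanding the square and applying the Cauchy–Schwarz inequality gives, for every $\psi$,

$$\mathbb E_\theta\big[(\mathbb E_x[\psi G_\theta])^2\big]\le\sqrt{C},\qquad C:=\mathbb E_{x,x'}\big[(\mathbb E_\theta[G_\theta(x)G_\theta(x')])^2\big].$$

Write $C=\mathbb E[G_\theta(x)G_\theta(x')G_{\theta'}(x)G_{\theta'}(x')]$ with an independent key $\theta'$. Put $\Delta:=\theta\oplus\theta'$ and $\xi:=x\oplus x'$. Let $k$ be the position of the first one in $\Delta$, with $k=\infty$ if $\Delta=0$.

The four collision events involve at most $(6n+4)D\le ND$ cell choices. Hence the probability, over the map, that none of them occurs depends only on which prefixes coincide. It is thus a function $\omega(k,\xi)\in[0,1]$, and

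$$\mathbb E_{\rm map}[C]=\mathbb E_{\Delta,\xi}\left[\omega(k,\xi)\,(-1)^{\sum_{i\le n}\Delta_i\xi_i}\right].$$

Given $\xi$ and a value $k\le n$, the bits $\Delta_{k+1},\dots,\Delta_n$ are uniform. The sign then averages to zero unless $\xi_{k+1}=\dots=\xi_n=0$. Each $k\le n$ therefore contributes at most $2^{-k}2^{-(n-k)}=2^{-n}$. The event $k>n$ has probability $2^{-n}$. So $\mathbb E_{\rm map}[C]\le(n+1)2^{-n}$. Since $C\ge0$, we have $C\le4(n+1)2^{-n}$ with probability at least $3/4$.

The three failure probabilities sum to less than one. ∎

## Appendix B. Proof of Lemma 2

Line 5 applies Lemma 1 to $W$, and line 6 applies it to $[N]\setminus W$. In each case the set has at most $N/2$ cells, so the list has fewer than $N$ elements and can be found efficiently. This holds for any answers. Since $2M\le N$ and $n,\nu\le N$, the bounds on queries and time follow.

Let $\theta_1,\dots,\theta_\nu,t$ describe the target, and put $\theta_0:=\bot$. We claim that at the start of iteration $j$,

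$$\theta_{j-1}\in K\qquad\text{and}\qquad X\cap F_i(\theta_i)=\emptyset\quad\text{for all } i\le j-2. \tag{4}$$

Here $j=\nu+1$ refers to the last round. The claim is immediate for $j=1$.

Suppose that (4) holds for some $j\le\nu$. Every input in $X\cap F_{j-1}(\theta_{j-1})$ has label $(-1)^{j-1}$, so $\mathcal A_{\theta_{j-1}}$ is null. The true key thus survives line 2, and line 3 removes its firing set from $X$.

Now take $c\in U(\theta_j)$. Any input in the event $\mathcal B_{\theta_{j-1},c}$ passes the first $j-1$ gates and collides with $\theta_j$. Its label is $(-1)^j$, so this event is null and $c\notin W$. If line 6 is reached, it therefore places $\theta_j$ in $K$. This proves (4). In the last round, (4) shows that $(\theta_\nu,t)$ is a valid choice, so the algorithm returns a hypothesis.

We next cover the mistakes of $h$ by unseen events. A mistake on the set removed in line 3 lies in $\mathcal A_\theta$ for a surviving $\theta$. Nothing is removed when $j=1$, so this accounts for at most $(\nu-1)N$ events. If the algorithm ends in the last round, the remaining mistakes lie in the $M+1$ unseen events that justified its choice.

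Suppose instead that it ends in line 5. Every seen input has true label $-(-1)^j$, so a mistake on $X$ must have $y\ne(-1)^j$. If $V(x)\subseteq W$, the mistake lies in one of fewer than $N$ unseen point events. Otherwise $V(x)$ contains a cell $c\notin W$. For each cell outside $W$, fix a surviving $\theta$ for which $\mathcal B_{\theta,c}$ is unseen. Since $x$ remained in $X$, it is outside $F_{j-1}(\theta)$, and the mistake lies in that event. This adds at most $N$ events.

In all cases, at most $(\nu+1)N$ unseen events cover the mistakes. ∎

## Appendix C. Proof of Lemma 3

Let $\beta:=2^{-n/6}$ and $\beta_0:=2(n+1)^{1/4}2^{-n/4}$. Assumption 1 gives

$$M\le2^{n/2},\qquad 4\nu\beta_0/\eta\le\beta. \tag{5}$$

In this appendix, $\langle\cdot,\cdot\rangle$ is the inner product under the uniform distribution on $\{0,1\}^n\times\{\pm1\}$.

**The prior.** Call a key *good* if it collides with or traps at most a $4/M$ fraction of inputs. For a uniform key the expected fraction is at most $2/M$, so at least half of the keys are good. Draw $\theta_1,\dots,\theta_\nu$ independently and uniformly from the good keys, and draw $\theta_{\nu+1}:=t$ uniformly.

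Let $\pi_j(x)$ be the indicator of $x\notin F_j(\theta_j)$, with $\pi_{\nu+1}:=1$. Put $\Pi_j:=\pi_1\cdots\pi_j$ and $\Pi_0:=1$. Let $T_j(x)$ indicate that $\theta_j$ traps $x$, and let $e_j(y)$ indicate that $y=(-1)^j$. The task $P$ has density $q/Z$ with respect to the uniform distribution, where $Z:=\langle1,q\rangle$ and

$$q:=\sum_{j=1}^{\nu}e_j\Pi_{j-1}\Big[(1-\pi_j)\pi_{j+1}+MT_j(1-\pi_{j+1})\Big]+\Pi_\nu\big(1+y\,t_{\iota(x)}\chi_{\theta_\nu}(x)\big). \tag{6}$$

The term containing $T_j$ is what hides the next gate. Among inputs that pass gate $j$, the label $(-1)^j$ never occurs on $F_{j+1}(\theta_{j+1})$, and this absence would reveal $\theta_{j+1}$. Trapped inputs supply the missing mass, and they cannot be recognized without $\theta_j$.

All terms of (6) are nonnegative. For $j<\nu$, $T_j=1$ implies $\pi_j=0$, and for $j=\nu$ the term containing $T_j$ vanishes. Hence the $j$-th summand is supported on inputs whose first firing gate is $j$, with label $(-1)^j$. The last term is supported on the second case of (3). Thus $P$ is realizable. Moreover,

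$$Z\ge\mathbb E_x[\Pi_\nu]\ge1-4\nu/M\ge1-\eta/2. \tag{7}$$

**Decomposition.** Write $MT_j=1+(MT_j-1)$. With $1$ in place of $MT_j$, the $j$-th summand of (6) becomes $e_j(\Pi_{j-1}-\Pi_{j+1})$. These terms telescope over odd $j$ when $y=-1$, and over even $j$ when $y=1$. Since $\Pi_{\nu+1}=\Pi_\nu$, we obtain

$$q=q_0+\sum_{j=1}^\nu r_j,\qquad q_0:=\mathbf 1[y=-1]+\mathbf 1[y=1]\,\pi_1, \tag{8}$$

where

$$r_j:=e_j\Pi_{j-1}(1-\pi_{j+1})(MT_j-1)\quad(j<\nu),\qquad r_\nu:=y\,t_{\iota(x)}\,\Pi_{\nu-1}\,G_{\theta_\nu}.$$

Define $q^{(j)}:=q_0+\sum_{i<j}r_i$, which depends only on $\theta_1,\dots,\theta_j$. It is obtained from (6) by replacing $MT_i$ with $1$ for $i\ge j$ and replacing the last term with $\Pi_\nu$. Hence $q^{(j)}\ge\Pi_\nu\ge0$. Let $P^{(j)}$ be its normalization.

**Layering.** Fix $\phi$ with values in $[-1,1]$, an index $i\le\nu$, and all components other than $\theta_i$.

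For $i<\nu$, we have $\langle\phi,r_i\rangle=\mathbb E_x[\psi(x)(MT_i(x)-1)]$, where $|\psi|\le1$ and $\psi$ does not depend on $\theta_i$. For a uniform key, the variables $MT_i(x)-1$ are pairwise independent, with mean zero and variance below $M$. The second moment of $\langle\phi,r_i\rangle$ is then at most $M2^{-n}\le2^{-n/2}$.

For $i=\nu$, we have $\langle\phi,r_\nu\rangle=\mathbb E_x[\psi G_{\theta_\nu}]$ for such a $\psi$, and property 3 of Lemma 1 applies. Restricting to good keys at most doubles either second moment. In both cases,

$$\mathbb E_{\theta_i}|\langle\phi,r_i\rangle|\le\beta_0. \tag{9}$$

Since $q-q^{(j)}=\sum_{i\ge j}r_i$, we have

$$P\phi-P^{(j)}\phi=\frac1Z\sum_{i\ge j}\Big(\langle\phi,r_i\rangle-\langle1,r_i\rangle\,P^{(j)}\phi\Big).$$

By (7), (9), and $|P^{(j)}\phi|\le1$, its expected absolute value given $\theta_1,\dots,\theta_{j-1}$ is at most $4\nu\beta_0\le\beta$.

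**Blind hypotheses.** Fix the keys and a hypothesis $\tilde h$ that is independent of $t$. Counting only the mistakes in the last term of (6) gives

$$\mathrm{err}_P(\tilde h)\ge\frac1{2Z}\Big(\mathbb E_x[\Pi_\nu]-\sum_{i=1}^Mt_ic_i\Big),\qquad c_i:=\mathbb E_x\big[\mathbf 1[\iota(x)=i]\,\Pi_\nu\,\tilde h\,\chi_{\theta_\nu}\big].$$

Since $|c_i|\le1/M$, Hoeffding's inequality shows that $\sum_it_ic_i>\eta/2$ with probability at most $e^{-\eta^2M/8}\le e^{-n}$. By (8), $Z\le1+\sum_i|\langle1,r_i\rangle|$. Thus (9), (5), and Markov's inequality give $\Pr[Z>1+\eta]\le\beta/4$.

These two events have total probability at most $\beta$. Outside them, (7) shows that the error is at least $(1-\eta)/(2(1+\eta))\ge1/2-\eta$. ∎

## Appendix D. Proof of Lemma 4

We apply the usual SQ adversary argument (Kearns, 1998; Blum et al., 1994) with a reference distribution that changes in every round. In the *ideal run*, round $j$ uses $P^{(j)}$ in place of $P$. By induction, everything chosen before round $j$ depends only on $\theta_1,\dots,\theta_{j-1}$ and on independent randomness. Definition 1 therefore applies to every query of the ideal run, and its output $\tilde h$ is blind.

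**Part 1.** The ideal answer in round $j$ is $P^{(j)}\phi$. The real oracle returns this value whenever it is within $\tau$ of $P\phi$, and returns $P\phi$ otherwise. By Markov's inequality, each ideal answer is invalid with conditional probability at most $\beta/\tau$. If none is invalid, the two runs coincide.

**Part 2.** Following Abbe et al. (2021), treat each clipped gradient coordinate as a query $\phi$. The ideal run rounds $P^{(j)}\phi$ to the nearest multiple of $\rho$. Except with probability $8p\nu\beta/\rho$, all its queries satisfy $|P^{(j)}\phi-P\phi|\le\rho/8$. Except with probability $\delta$, their batch averages are all within $\rho/8$ of $P\phi$. The ideal gradients are then within $\rho/2+\rho/8+\rho/8=3\rho/4$ of the batch averages. So they are admissible, and the real run may use them.

**Part 3.** Fix a randomizer of the ideal run and a reference example $z_0$. On input $z$, the message $o$ has a density $\phi_o(z)\in[0,e^{\epsilon_0}]$ with respect to its law on input $z_0$. The total variation distance between the message laws under $P$ and $P^{(j)}$ is

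$$\tfrac12\,\mathbb E_o\big|P\phi_o-P^{(j)}\phi_o\big|,$$

where $o$ follows the reference law. Its expectation over the task is at most $e^{\epsilon_0}\beta/2$. Couple each real message maximally with the ideal one for as long as the runs agree, and sum over the users.

**Part 4.** Let $\tilde{\mathbf w}_j$ be the ideal iterates, and put $d_j:=\mathbb E\|\mathbf w_j-\tilde{\mathbf w}_j\|$. We use the standard recursion for perturbed fine-tuning trajectories (Ji et al., 2022; Jamali et al., 2025). Add and subtract the gradient under $P$ at $\tilde{\mathbf w}_{j-1}$, and apply Definition 1 to each of its $p$ coordinates. This gives

$$d_j\le(1+\alpha\Lambda)d_{j-1}+\alpha\Lambda p\beta,\qquad d_0=0.$$

Hence $d_\nu\le p\beta(1+\alpha\Lambda)^\nu$. The claim follows because the prediction is $\Lambda$-Lipschitz. ∎

## Appendix E. Proof of Theorem 2

The lower bounds follow from Lemmas 3 and 4.

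For the private upper bound, run Algorithm 1 with $\tau=\epsilon/(2(\nu+1)N)$. Answer each query by randomized response from $O(\epsilon_0^{-2}\tau^{-2}\log(\nu N/\delta))$ fresh users. By Hoeffding's inequality, all debiased answers are within $\tau$ with probability at least $1-\delta$. Lemma 2 then applies.

It remains to construct the model. As in Abbe et al. (2021), its parameters store query answers and a clock. We use two outputs so that a whole round, involving both labels, takes one step.

Pad Algorithm 1 with empty events so that it has $R:=\nu+1$ rounds of $Q:=N(N+1)$ queries. Let the bit $b_{j,k}$ record whether query $k$ of round $j$ is seen. By Lemma 2, polynomial-size circuits compute the query indicators $E_{j,k}(b,x,y)$ from the bits of earlier rounds. Another circuit computes $H(b,x,y):=\mathbf 1[h(x)=y]$, with $h$ arbitrary if the last round offers no valid choice. Extend these circuits to real inputs by replacing each NAND gate with $(u,v)\mapsto1-uv$. Add the clock queries $E_{j,0}:=1$.

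The parameters are $w_{j,k}$ for $1\le j\le R$ and $0\le k\le Q$. Let $\sigma$ be a smooth function that is $0$ on $(-\infty,\rho/3]$ and $1$ on $[2\rho/3,\infty)$. Put $b_{j,k}:=\sigma(w_{j,k})$ and $b_{0,0}:=1$. For $c\in\{\pm1\}$, the model outputs

$$o_c(\mathbf w,x):=\sum_{j=1}^Rb_{j-1,0}(1-b_{j,0})\sum_{k=0}^Qw_{j,k}E_{j,k}(b,x,c)+b_{R,0}H(b,x,c).$$

It predicts the label with the larger output. The loss is $\frac12\sum_c(o_c-\mathbf 1[y=c])^2$, and we take $\mathbf w_0=0$ and $\alpha=1$.

All iterates lie in $\rho\mathbb Z^p$, where each $b_{j,k}$ is Boolean and locally constant. We claim that before step $j$, the clocks $b_{i,0}$ with $i<j$ equal one and all parameters of rounds $j,\dots,R$ are zero. This holds for $j=1$. If it holds for $j$, both outputs vanish and only the $j$-th summand is active. Therefore

$$\partial l/\partial w_{j,k}=-E_{j,k}(b,x,y),$$

and all other partial derivatives are zero. Clipping has no effect, and the only admissible rounding of zero is zero. Step $j$ thus writes the rounded batch frequencies into $w_{j,0},\dots,w_{j,Q}$ and changes nothing else. Since $w_{j,0}\ge1-3\rho/4\ge2\rho/3$, the clock advances, which proves the claim.

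A null event almost surely has frequency zero, so its bit is zero. Conversely, a zero bit means that the frequency is at most $3\rho/4$. By Assumption 2, with probability at least $1-\delta$ every such event has probability at most $\rho$. After step $R$, the model outputs $H$, and Lemma 2 bounds its error by $(\nu+1)N\rho=\epsilon$. ∎

## Appendix F. Proof of Theorem 3

**Two estimates.** Let $S=\langle\mathbf u,\mathbf s\rangle$ with $\mathbf s$ uniform. Expanding $e^{\mathrm i\pi S/4}=\prod_k(1+\mathrm i u_ks_k)/\sqrt2$ gives

$$\kappa(S)=\beta\sum_{A\subseteq[n],\ |A|\text{ odd}}(-1)^{(|A|-1)/2}\prod_{k\in A}u_ks_k.$$

The function $\lambda$ is obtained by deleting the linear terms and halving. In particular, $\mathbb E[\lambda(S)\,\mathbf s]=0$. By Parseval's identity, for a uniform $\mathbf u$ and any fixed $\psi$ with $|\psi|\le1$,

$$\mathbb E_{\mathbf u}\big|\mathbb E_{\mathbf s}[\psi(\mathbf s)\kappa(S)]\big|\le\beta,\qquad \mathbb E_{\mathbf u}\big|\mathbb E_{\mathbf s}[\psi(\mathbf s)\lambda(S)]\big|\le\beta. \tag{10}$$

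For odd $S$, the Dirichlet kernel identity gives $\mathrm{sign}(S)=\frac2\pi\int_0^{\pi/2}\frac{\sin(Sv)}{\sin v}\,dv$. Since $\mathbb E\cos(Sv)=\cos^nv$,

$$\mathbb E[\kappa(S)\,\mathrm{sign}(S)]=\frac{\sqrt2}{\pi}\int_0^{\pi/2}\frac{\cos^n(v-\pi/4)-\cos^n(v+\pi/4)}{\sin v}\,dv.$$

The numerator is nonnegative, so replacing $\sin v$ by $1$ gives a lower bound. The second power then integrates to zero because $n$ is odd. Using $\cos^nv\ge1-nv^2/2$ for $|v|\le n^{-1/2}$, we get

$$\mathbb E[\kappa(S)\,\mathrm{sign}(S)]\ge\frac{5\sqrt2}{3\pi\sqrt n}\ge\frac{3}{4\sqrt n},\qquad \mathbb E[\lambda(S)\,\mathrm{sign}(S)]\ge\frac1{4\sqrt n}. \tag{11}$$

The second inequality uses $\mathbb E|S|\le\sqrt n$ and $n\beta\le1/4$.

**Part 1.** The logistic gradient is $\frac12\big(\tanh(\langle\mathbf w,x\rangle/2)-y\big)x$, whose entries lie in $[-1,1]$. In the minibatch case, we work on the event that all batch averages are within $\rho/8$ of their expectations. Each coordinate of $\mathbf g_j$ is then within $7\rho/8$ of the population gradient, and it is zero whenever that gradient coordinate is zero. The exact case corresponds to $\rho=0$.

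We claim that after $j\le\nu+1$ steps, all blocks beyond $j$ are zero, and block $j$ is a vector $\mathbf v$ satisfying

$$\langle\mathbf v,\mathbf s\rangle\,\mathrm{sign}\langle\mathbf u_j,\mathbf s\rangle\ge a\qquad\text{for all }\mathbf s\in\{\pm1\}^n. \tag{12}$$

This holds for $j=0$ because $\langle\mathbf u_0,\mathbf s\rangle$ is odd. Suppose that it holds for some $j\le\nu$, and consider the population gradient on the blocks beyond $j$.

Links with index below $j$ do not involve these blocks. Links with index above $j$ have $\langle\mathbf w,x\rangle=0$ and independent labels, so they contribute zero. Target examples have $\langle\mathbf w,x\rangle=0$ and $\mathbb E[y\mathbf s]=0$, so they also contribute zero. Link $j$ contributes $-\mu_j\mathbf u_{j+1}$ to block $j+1$, where

$$\mu_j=\frac{\mathbb E\left[\kappa(\langle\mathbf u_j,\mathbf s\rangle)\tanh(\langle\mathbf v,\mathbf s\rangle/2)\right]}{4n(\nu+1)}.$$

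By (12), the hyperbolic tangent differs from $\mathrm{sign}\langle\mathbf u_j,\mathbf s\rangle$ by at most $2e^{-a}=1/(4\sqrt n)$. Hence (11) gives $\mu_j\ge\mu$.

After the step, the blocks beyond $j+1$ remain zero. Block $j+1$ equals $\alpha(\mu_j\mathbf u_{j+1}+\boldsymbol\zeta)$ with $\|\boldsymbol\zeta\|_\infty\le\rho$. It satisfies (12) for $j+1$, since $|\langle\mathbf u_{j+1},\mathbf s\rangle|\ge1$ and $\alpha(\mu-n\rho)\ge\alpha\mu/2=a$. This proves the claim.

After $\nu+1$ steps, the classifier equals $\mathrm{sign}\langle\mathbf u_{\nu+1},\mathbf s\rangle$ on target examples. On link examples its error is exactly $1/2$. By (11), its correlation with the label is at least $1/(8\sqrt n)$, so its error is at most $1/2-1/(16\sqrt n)$.

**Part 2.** Take $\theta_j:=\mathbf u_j$. Define $P^{(j)}$ by making two changes to $P$. In each link with index $k\ge j$, replace the nonzero entry of block $k+1$ by an independent uniform sign. Also replace the target labels by independent uniform signs. The result depends only on $\mathbf u_1,\dots,\mathbf u_j$.

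For a fixed query, the change in link $k$ alters its conditional expectation by $\mathbb E_{\mathbf s}[\psi(\mathbf s)\kappa(\langle\mathbf u_k,\mathbf s\rangle)]$, where $|\psi|\le1$ and $\psi$ does not depend on $\mathbf u_k$. The change in the target examples has the same form, with $\lambda$ and $\mathbf u_{\nu+1}$. Each of these keys is independent of $\mathbf u_1,\dots,\mathbf u_{j-1}$. Applying (10) and averaging with the mixture weights shows that the prior is $(\nu,\beta)$-layered.

Only target examples contribute to $\mathbb E_P[y\tilde h(x)]$. A blind $\tilde h$ is independent of $\mathbf u_{\nu+1}$, so (10) bounds its expected absolute correlation by $\beta$. The remaining statements follow from Lemma 4. ∎
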